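# Truncation Separates Smoothed Online Classification from Batch Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the gap between batch and smoothed online classification with infinitely many labels. Raman, Subedi, and Tewari (2024) constructed a class that has a sample compression scheme of size 1 but forces regret at least $T/2$ on $T$ independent uniform instances. We give a simpler proof of their theorem. Our labels are integer-valued functions, and our class is defined by one formula, $h_f(x)=\min(f,f(x))$. Compression then follows from a one-line identity, and the hard labels are chosen greedily. The same proof gives the exact minimax regret $T$. It also uses no information about future instances, which settles one of two cases left open in their work.

## 1 Introduction

A classifier can be learned from a batch of iid examples, or online, with each label revealed only after it has been predicted. Online learning is harder in general, since an adversary who controls the instances can defeat even the class of thresholds (Littlestone, 1988). Smoothed online learning limits this control by requiring each instance to have a bounded density with respect to a known measure. For binary labels, this restriction makes every PAC learnable class learnable online (Haghtalab, 2018; Block et al., 2022).

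Raman, Subedi, and Tewari (2024, Theorem 3.1) showed that the picture changes with infinitely many labels. They gave a class on $[0,1]$ that has a compression scheme of size 1, and hence is PAC learnable, but forces regret $T/2$ on iid uniform instances. We reprove their theorem with the best possible constant.

**Theorem (Informal).** *Some class on $[0,1]$ has a compression scheme of size 1 and minimax regret exactly $T$ on $T$ iid uniform instances.*

In the original proof, a hypothesis is indexed by a tuple of distinct points and a bitstring. Its labels contain the entire tuple, together with either a prefix of the bitstring or a placeholder. The compression and reconstruction maps each have two branches, and their correctness is checked by cases. The lower bound comes from averaging over a random bitstring.

Our proof replaces this encoding with truncation. A hypothesis is indexed by a function $f$, and the label it gives to $x$ is *the function $f$ truncated at height $f(x)$*. Every label therefore indexes a hypothesis, so reconstruction requires no decoding. A high truncation determines all lower ones, so one example suffices for compression. A low truncation does not determine the higher ones, so a learner who meets them in increasing order keeps making mistakes.

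Several underlying ideas come from earlier work. Nesting the information in the labels and keeping the most informative example is the strategy of Raman, Subedi, and Tewari, who credit a transductive construction of Hanneke, Moran, and Shafer (2023, Claim 5.4). Hanneke and Shaeiri (2026, Proposition 1.3) give a related separation. In the latter two results, the adversary selects the instances. Labels that name hypotheses appear in Daniely and Shalev-Shwartz (2014). Keeping an extreme example is the familiar way to compress thresholds, and playing a label that the learner is unlikely to predict is standard in online lower bounds. Our contribution is the truncation class and the short proof it allows.

## 2 Preliminaries

Throughout, $\mathcal X=[0,1]$, $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and $x_{1:n}=(x_1,\dots,x_n)$. For $f:\mathcal X\to\mathbb N$ and $c\in\mathbb N$, the *truncation* $f\wedge c$ is the function $z\mapsto\min\{f(z),c\}$. A hypothesis class with label space $\mathcal Y$ is a set $\mathcal H\subseteq\mathcal Y^{\mathcal X}$.

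### 2.1 Smoothed Online Learning

We use the model of Raman, Subedi, and Tewari (2024). In round $t$, a possibly randomized learner $\mathcal A$ sees $x_t$ and the earlier labeled examples, predicts $\hat y_t$, and then receives $y_t$. Given a probability measure $\mu$ and $\sigma\in(0,1]$, let $\mathrm B(\mu,\sigma)$ be the set of probability measures $\nu\le\mu/\sigma$. The regret of $\mathcal A$ is

$$
\mathrm R^{\mu,\sigma}_{\mathcal A}(T,\mathcal H)=\sup_{\nu_1,\dots,\nu_T\in \mathrm B(\mu,\sigma)}\mathbb E_{x_{1:T}}\left[\sup_{y_{1:T}}\left(\sum_{t=1}^T\mathbb P_{\mathcal A}[\hat y_t\ne y_t]-\inf_{h\in\mathcal H}\sum_{t=1}^T\mathbf 1\{h(x_t)\neq y_t\}\right)\right],
$$

where the $x_t\sim\nu_t$ are independent and $\mathbb P_{\mathcal A}$ refers to the learner's internal randomness. Smoothed online learnability requires $\inf_{\mathcal A}\mathrm R^{\mu,\sigma}_{\mathcal A}(T,\mathcal H)=o(T)$ for all $\mu$ and $\sigma$.

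### 2.2 PAC Learning and Sample Compression

A sample is *realizable* if some $h\in\mathcal H$ labels all of it correctly. A *compression scheme of size 1* is a pair of maps $(\kappa,\rho)$. The map $\kappa$ selects one example from each nonempty finite realizable sample $S$. The map $\rho$ turns that example into a predictor, which must be correct on all of $S$.

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, write $L_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}[h(x)\neq y]$. The class $\mathcal H$ is *agnostic PAC learnable* if, for all $\varepsilon,\delta\in(0,1)$, a learner can achieve error at most $\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\varepsilon$ with probability at least $1-\delta$, using an iid sample whose size does not depend on $\mathcal D$.

## 3 Truncations are Compressible but Not Smoothed Online Learnable

The following is Theorem 3.1 of Raman, Subedi, and Tewari (2024), with $T$ in place of $T/2$.

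**Theorem 3.1.** *There are a label space $\mathcal Y$ and a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with the following properties.*

*(i) $\mathcal H$ admits a compression scheme of size 1.*

*(ii) If $\mu=\mathrm{Uniform}(\mathcal X)$ and $\sigma=1$, then $\inf_{\mathcal A}\mathrm R^{\mu,\sigma}_{\mathcal A}(T,\mathcal H)=T$ for every $T\in\mathbb N$.*

Compression implies agnostic PAC learnability (Littlestone and Warmuth, 1986; David, Moran, and Yehudayoff, 2016), so the two models are separated. For completeness, Appendix A proves this implication for our class.

**Corollary 3.2.** *Some agnostic PAC learnable class has linear smoothed online regret for $\mu=\mathrm{Uniform}(\mathcal X)$ and $\sigma=1$.*

*Proof (of Theorem 3.1).* Let $\mathcal Y$ be the set of functions $\mathcal X\to\mathbb N$ that are constant outside a finite set. This set is closed under truncation, so we may define

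$$
h_f(x):=f\wedge f(x),\qquad \mathcal H:=\{h_f: f\in\mathcal Y\}\subseteq\mathcal Y^{\mathcal X}.
$$

**Proof of (i).** Let $\kappa$ keep an example $(x,y)$ with the largest value of $y(x)$, and let $\rho(x,y)=h_y$.

Suppose that $h_f$ labels the sample. Every example $(x,y)$ has $y(x)=f(x)$. Thus the retained label is $f\wedge c$, where $c$ is the maximum of $f$ on the sample. At every sample point $x$ we have $f(x)\le c$, and so

$$
h_{f\wedge c}(x)=(f\wedge c)\wedge f(x)=f\wedge f(x)=h_f(x).
$$

**Proof of (ii).** Fix a learner $\mathcal A$, a number $\varepsilon>0$, and distinct points $x_1,\dots,x_T$. For positive integers $a_1<\dots<a_T$ to be chosen, define the labels

$$
y_t(z):=\begin{cases}a_s&\text{if } z=x_s\text{ for some } s<t,\\ a_t&\text{otherwise.}\end{cases}\tag{1}
$$

Then $h_{y_T}(x_t)=y_T\wedge a_t=y_t$ for every $t$, so the hypothesis $h_{y_T}$ makes no mistakes.

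Choose the $a_t$ in order. Once $a_1,\dots,a_{t-1}$ are fixed, so are $y_1,\dots,y_{t-1}$, and hence so is the distribution of $\hat y_t$. The infinitely many choices for $a_t$ give distinct labels $y_t$. Take the least choice for which $\mathbb P_{\mathcal A}[\hat y_t=y_t]\le\varepsilon$.

The regret on this sequence is at least $(1-\varepsilon)T$. Since iid uniform points are almost surely distinct, $\mathrm R^{\mu,1}_{\mathcal A}(T,\mathcal H)\ge(1-\varepsilon)T$. As $\varepsilon$ is arbitrary and regret never exceeds $T$, the claim follows. $\square$

In this proof, $y_t$ is a function of $x_{1:t}$ alone once $\mathcal A$ and $\varepsilon$ are fixed. The separation therefore holds even if the labels cannot depend on future instances. Raman, Subedi, and Tewari (2024, Section 2.1) left this case open, and in their construction the first label already contains all of $x_{1:T}$.

Replacing points by intervals gives smaller label spaces, as shown in Appendix B.

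**Theorem 3.3.** *Let $\mu=\mathrm{Uniform}(\mathcal X)$ and $\sigma=1$.*

*(i) Theorem 3.1 holds with $\mathcal Y$ and $\mathcal H$ countable.*

*(ii) For every $m\in\mathbb N$, some class $\mathcal H_m$ with $(2m)^m$ labels admits a compression scheme of size 1 and satisfies $\inf_{\mathcal A}\mathrm R^{\mu,\sigma}_{\mathcal A}(T,\mathcal H_m)\ge\frac14\min\{m,T\}$ for every $T$.*

With $K=(2m)^m$ labels and $T\ge m$, part (ii) gives regret $\Omega(\log K/\log\log K)$. This is the order obtained by Raman, Subedi, and Tewari (2024, Theorem 3.3).

## 4 Discussion

The separation comes from the order in which truncations are seen. A batch learner can use the highest one in its sample, whereas the online adversary makes each truncation higher than all earlier ones. The proof of Theorem 3.1 uses the uniform distribution only to ensure that the instances are distinct. It therefore applies to every atomless $\mu$ on $[0,1]$ and every $\sigma\in(0,1]$, even if the learner is shown $x_{1:T}$ in advance.

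Our labels do depend on past instances. We therefore leave unresolved the other case raised by Raman, Subedi, and Tewari:

> Does the separation persist for an oblivious adversary whose label $y_t$ may depend on no instance other than $x_t$?

## A Proof of Corollary 3.2

It remains to show that the class of Theorem 3.1 is agnostic PAC learnable, for which we follow the standard compression argument. Encode each $f\in\mathcal Y$ by the value it takes almost everywhere and the sorted list of its exceptional points with their values. This makes $\mathcal Y$ a standard Borel space and $(f,x)\mapsto h_f(x)$ a measurable map.

We use the inequality of Hoeffding (1963): an average of $k$ iid $[0,1]$-valued variables exceeds its mean by more than $\eta$ with probability at most $e^{-2k\eta^2}$, and the same bound holds for the lower tail.

Given $S=((x_i,y_i))_{i\in[n]}\sim\mathcal D^n$ with $n\geq2$, let $L_S$ denote the empirical error. Output a minimizer $\hat h$ of $L_S$ among $h_{y_1},\dots,h_{y_n}$. Fix $h^*\in\mathcal H$ with $L_{\mathcal D}(h^*)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+1/n$. Compressing the examples that $h^*$ labels correctly shows that $L_S(\hat h)\le L_S(h^*)$. If there are no such examples, this inequality is trivial.

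Set $\eta=\sqrt{\log((n+1)/\delta)/(2(n-1))}$. For each $j$, condition on the $j$th example and apply Hoeffding's inequality to the errors of $h_{y_j}$ on the other $n-1$ examples. Their average is at most $L_S(h_{y_j})+1/n$. Apply the inequality also to $h^*$ on all of $S$. By a union bound, with probability at least $1-\delta$,

$$
L_{\mathcal D}(\hat h)\le L_S(\hat h)+\frac1n+\eta\le L_S(h^*)+\frac1n+\eta\le\inf_{h\in\mathcal H}L_{\mathcal D}(h)+\frac2n+2\eta .
$$

The excess error is $O\big(\sqrt{\log(n/\delta)/n}\big)$, uniformly in $\mathcal D$. $\square$

## B Proof of Theorem 3.3

The proof of Theorem 3.1(i) applies to $\{h_f:f\in\mathcal Y\}$ whenever $\mathcal Y\subseteq\mathbb N^{\mathcal X}$ is closed under truncation. Both label spaces below have this property, so only the regret bounds need proof. For each $m$, fix a partition $\mathcal P_m$ of $[0,1]$ into $m$ intervals of equal length, called cells.

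**Proof of (i).** Let $\mathcal Y$ consist of the functions $\mathcal X\to\mathbb N$ that, for some $m$, are constant on each cell of $\mathcal P_m$. This set is countable. Given distinct $x_{1:T}$, choose $m$ so that these points lie in different cells. In (1), replace "$z=x_s$" by "$z$ lies in the cell of $x_s$". The rest of the proof of Theorem 3.1(ii) is unchanged.

**Proof of (ii).** Let $\mathcal Y$ consist of the $(2m)^m$ functions $\mathcal X\to[2m]$ that are constant on each cell of $\mathcal P_m$. Fix a learner and $x_{1:T}$, and list the visited cells as $I_1,\dots,I_N$ in order of first visit. For $a_k\in\{2k-1,2k\}$, let $g_k$ equal $a_s$ on $I_s$ for each $s<k$, and equal $a_k$ elsewhere. Give every instance in $I_k$ the label $g_k$. For $x\in I_k$ we have $h_{g_N}(x)=g_N\wedge a_k=g_k$, so the sequence is realizable.

At the first visit to $I_k$, the earlier labels depend only on $a_1,\dots,a_{k-1}$. Choose $a_k$ so that the learner predicts $g_k$ with probability at most $1/2$. The regret is then at least $N/2$. For iid uniform instances,

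$$
\mathbb E[N]=m\left(1-\left(1-\tfrac1m\right)^T\right)\ge m\left(1-e^{-T/m}\right)\ge\tfrac12\min\{m,T\},
$$

where the last step uses $1-e^{-u}\ge\frac12\min\{1,u\}$ for $u\ge0$. $\square$
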